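# A Short Proof of the Chained Mutual Information Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chained mutual information bound of Asadi, Abbe and Verdú controls a subgaussian process at a data-dependent index. Its proof has two costs: (i) a series of information inequalities for each link of the chain, (ii) a uniform estimate of what remains when the chain is cut. In this paper we remove both. One application of Jensen's inequality bounds a link and its absolute value, and the second bound makes the chain converge. We also show by an example that the theorem is false as printed, because separability does not force the chain to end at the value of the process. Our proof gives both printed inequalities, with their constants, for a separable modification of every process in the statement, and for the process itself whenever the limit step of the original proof is valid.

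## 1 Introduction

### 1.1 Motivation

A learning algorithm looks at data and then selects one variable $X_W$ from a process $\{X_t\}_{t\in T}$ of generalization errors. Dudley's inequality [2] bounds $\mathbb E[X_W]$ through the geometry of $T$. The inequality of Russo and Zou [3], [4] bounds it through the information that $W$ carries about the process. Asadi, Abbe and Verdú [1] merged the two. We record their result as a claim, since one hypothesis will need attention. The terms are defined in Section 2.

**Claim 1** ([1, Theorem 4]). *Let $\{X_t\}_{t\in T}$ be a separable subgaussian process on a bounded metric space $(T,d)$, let $\{\mathcal P_k\}_{k\ge k_1}$ be an increasing sequence of $2^{-k}$-partitions, and let $W$ be a random element of $T$. Then, for every $t_0\in T$,*

$$\mathbb E[X_W]\le 3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;X_T)},\tag{1}$$

$$\mathbb E|X_W-X_{t_0}|\le 3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;X_T)+\log2}.\tag{2}$$

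The proof in [1] follows $W$ along a chain of approximations $\pi_k(W)$. Two steps account for most of the work.

**A. Estimating the links.** Each link is treated as a selection from a finite process and bounded by the Russo–Zou theorem, which rests on the Donsker–Varadhan formula. Data processing and the chain rule then convert the resulting information into $I([W]_k;X_T)$. For (2), a further proposition doubles the process and accounts for the entropy of a random sign.

**B. Removing the remainder.** The chain is cut at level $n$. The proof of [1, Theorem 11] discards the rest on the ground that separability gives

$$\lim_{n\to\infty}\mathbb E\Big[\sup_{t\in T}\big(X_t-X_{\pi_n(t)}\big)\Big]=0.\tag{3}$$

When Dudley's entropy sum is finite, (3) follows from a second chaining argument. It does not follow from separability alone, and the gap cannot be filled. In Example 1 below, all hypotheses of Claim 1 hold, both right sides are below $10$, and both left sides are as large as we please.

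### 1.2 This paper

We keep the chain of [1] but never cut it. The definition of mutual information and the concavity of the logarithm bound, in a single line, both the mean and the mean absolute value of a link. The absolute values are summable, so the infinite chain converges and may be integrated term by term. This is the whole proof of Theorem 2. It quotes no information inequality, builds no auxiliary process and takes no supremum over $T$.

Since Claim 1 is false as printed, we do not prove it literally. We obtain (1) and (2) in every instance where the original argument is valid (Remark 1). We also obtain them under exactly the hypotheses of Claim 1, once a suitable separable version of the process is chosen (Corollary 1). Section 4 shows that one version serves all sequences of partitions.

### 1.3 Further related literature

Our ingredients are classical. Chaining, and the construction of a version from a convergent chain, go back to Kolmogorov. Our Jensen step is the usual proof of the easy half of the Donsker–Varadhan formula, and for signed links it reproves the bound of [3]. Hellström and Durisi [5] derive generalization bounds by a similar change of measure. What we add is the arrangement that eliminates steps A and B, the counterexample, and the repair. We know of no earlier report that Claim 1 fails.

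Later treatments handle the end of the chain by assumption. Zhou, Tian and Liu [6] generalize (1) to stochastic chains, whose definition requires $\mathbb E[X_{W_k}]\to\mathbb E[X_W]$. Clerico et al. [7] prove a form of (1) for continuous losses on compact sets. Chu and Raginsky [8] use a decorrelation lemma and a convergent sequence of kernels, and incur an additive term at each level. Zhang et al. [9] bound absolute links of sub-Weibull processes, assuming uniformly continuous paths and a finite entropy integral. The lifting method of Liu [10] and the posterior means of Khribch and Chérief-Abdellatif [11] bound $\mathbb E[X_W]$ by different functionals.

### 1.4 Notation

A learning algorithm maps a sample $S=(Z_1,\dots,Z_n)$, drawn i.i.d. from $\mu$, to a random index $W\in\mathcal W$. For a nonnegative loss $\ell$, put

$$\mathrm{gen}(w)\triangleq\mathbb E_{Z\sim\mu}[\ell(h_w,Z)]-\frac1n\sum_{i=1}^n\ell(h_w,Z_i).$$

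Logarithms are natural, the probability space is complete, and cells of partitions are measurable. We write $X_T$ for the whole process. A process $\widetilde X_T$ is a *modification* of $X_T$ if $\widetilde X_t=X_t$ a.s. for each $t$. The two generate the same $\sigma$-field up to null sets, so a modification leaves the right sides of (1) and (2) unchanged.

## 2 Main results

The first three definitions are those of [1].

**Definition 1** (Subgaussian process). A centered process on $(T,d)$ is *subgaussian* if $\mathbb E[e^{\lambda(X_t-X_s)}]\le e^{\lambda^2d^2(t,s)/2}$ for all $s,t\in T$ and $\lambda\ge0$.

Exchanging $s$ and $t$ covers $\lambda<0$. Expanding at $\lambda=0$ gives $\mathbb E(X_t-X_s)^2\le d^2(t,s)$, and hence $\mathbb E|X_t-X_s|\le d(t,s)$.

**Definition 2** (Separable process). A process is *separable* if there is a countable $T_0\subseteq T$ such that, almost surely, every $t\in T$ admits a sequence $s_j\in T_0$ with $s_j\to t$ and $X_{s_j}\to X_t$.

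**Definition 3** (Increasing sequence of $2^{-k}$-partitions). Let $k_1$ be an integer with $2^{-(k_1-1)}\ge\operatorname{diam}(T)$. We consider finite partitions $\mathcal P_k$ of $T$, $k\ge k_1$, such that $\mathcal P_{k+1}$ refines $\mathcal P_k$ and each cell of $\mathcal P_k$ lies in a ball of radius $2^{-k}$. The cell of $\mathcal P_k$ containing $t$ is $[t]_k$.

Fix one such ball for each cell. Let $\pi_k(t)$ be the center chosen for $[t]_k$, and put $W_k\triangleq\pi_k(W)$. Definition 2 allows any approximating sequence. What a chaining bound needs is that the sequence can be taken from the chain.

**Definition 4** (Separability at $W$). A process is *separable at $W$* if, almost surely, some subsequence of $(X_{W_k})_k$ converges to $X_W$.

For statistical learning we have the following corrected form of [1, Theorem 3].

**Theorem 1.** *Let $\{\mathrm{gen}(w)\}_{w\in\mathcal W}$ be subgaussian on a bounded metric space $(\mathcal W,d)$ with an increasing sequence of $2^{-k}$-partitions, and let it be separable at $W$.*

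*(a) We have*
$$\mathbb E[\mathrm{gen}(W)]\le3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;S)}.$$

*(b) If some hypothesis has identically zero loss, then*
$$\mathbb E|\mathrm{gen}(W)|\le3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I([W]_k;S)+\log2}.$$

For a general process, let $Y$ be any random element of which every $X_t$ is a measurable function, for instance $Y=X_T$. Write $I_k\triangleq I([W]_k;Y)$. The two series below converge or diverge together, and if they diverge there is nothing to prove.

**Theorem 2.** *Let $\{X_t\}_{t\in T}$ be subgaussian on a bounded metric space $(T,d)$ with an increasing sequence of $2^{-k}$-partitions. Let $W$ be a random element of $T$ with $\sum_k2^{-k}\sqrt{I_k}<\infty$. Then $X_{W_k}$ converges a.s. and in $L^1$ to a limit $X_W^*$, and:*

*(a) We have*
$$\mathbb E[X_W^*]\le3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I_k}.$$

*(b) For every $t_0\in T$,*
$$\mathbb E|X_W^*-X_{t_0}|\le3\sqrt2\sum_{k\ge k_1}2^{-k}\sqrt{I_k+\log2}.$$

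*Moreover, $X_W^*=X_W$ a.s. if and only if the process is separable at $W$.*

Theorem 1 is the case $X_w=\mathrm{gen}(w)$ and $Y=S$, with $t_0$ the hypothesis of zero loss in part (b). The case $Y=X_T$ repairs Claim 1.

**Corollary 1.** *Assume the hypotheses of Claim 1.*

*(a) The process has a separable modification that satisfies (1) and (2) for every $W$ and $t_0$.*

*(b) The process itself satisfies (1) and (2) in each of the following cases:*

- *(i) its paths are a.s. continuous;*
- *(ii) $W$ takes countably many values;*
- *(iii) $X_t=f(t,Y)$ with $f$ jointly measurable, and $I(W;Y)<\infty$.*

**Remark 1.** The original argument needs $\mathbb E[X_W-X_{W_n}]\to0$ for (1), and $\mathbb E|X_W-X_{W_n}|\to0$ for (2). By the $L^1$ convergence in Theorem 2, the first says that $\mathbb E[X_W]=\mathbb E[X_W^*]$, and the second that $X_W=X_W^*$ a.s. So Theorem 2 yields each inequality whenever that argument does. Also, a separable subgaussian process with a finite entropy integral has a.s. continuous paths [12, Corollary 2.2.8]. Case (i) therefore covers every process for which Dudley's bound is finite.

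The next example shows that the choice of version matters, even for a bounded process.

**Example 1.** Fix $M\ge10$, and let $U,U'$ be independent and uniform on $(0,1)$. Let $T$ consist of the singletons $\{x\}$, $x\in[0,1)$, and the dyadic intervals $[i2^{-N},(i+1)2^{-N})\subset[0,1)$ with $N\ge144M^2$. Define

$$X_t\triangleq M\big(\mathbf 1_t(U)-\mathbf 1_t(U')\big),\qquad W\triangleq\{U\},\qquad t_0\triangleq\{0\}.$$

Let $r(t)\triangleq6M/\sqrt N\le\frac12$ for an interval of length $2^{-N}$, and $r(t)\triangleq0$ for a singleton. For $s\ne t$ put

$$d(s,t)\triangleq r(s)+r(t)+\tfrac12|\min s-\min t|.$$

This is a metric of diameter at most $\frac32$, so we may take $k_1=0$. A moment computation (Appendix A) shows that the process is subgaussian.

The process is separable, with $T_0$ the set of intervals. Indeed, the intervals containing $x$ converge to $\{x\}$ in $d$, and their indicators converge pointwise to $\mathbf 1_{\{x\}}$.

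To form $\mathcal P_k$, give each of the finitely many $t$ with $r(t)>2^{-k-1}$ its own cell. Group all other $t$ by the value $i=\lfloor2^k\min t\rfloor$. Group $i$ lies in the ball of radius $2^{-k}$ around $\{i2^{-k}\}$, and $\mathcal P_{k+1}$ refines $\mathcal P_k$. Thus every hypothesis of Claim 1 holds.

The cell $[W]_k$ takes $2^k$ values, so $I_k\le k\log2$. By the Cauchy–Schwarz inequality, the right sides of (1) and (2) are at most

$$3\sqrt{2\log2}\,\sum_{k\ge0}2^{-k}\sqrt{k+1}\le3\sqrt{2\log2}\,\sqrt{2\cdot4}=12\sqrt{\log2}<10.$$

But $X_W=M$ and $X_{t_0}=0$ a.s., so **both (1) and (2) fail**. Here $X_{W_k}=0$ a.s. for all $k$, and the remainder equals $M$ at every level.

The same example refutes both parts of [1, Theorem 3] as printed. Take one training example $Z=(U,U')$, with $\ell(h_t,Z)=M-X_t$ for $t\ne t_0$ and $\ell(h_{t_0},\cdot)=0$. Then $\mathrm{gen}(t)=X_t$ for all $t$.

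## 3 Proofs

For $A\in\mathcal P_k$, write $p_A\triangleq\mathbb P[W\in A\mid Y]$ and $q_A\triangleq\mathbb P[W\in A]$. By definition,

$$I_k=\mathbb E\sum_{A\in\mathcal P_k}p_A\log\frac{p_A}{q_A},$$

where terms with $p_A=0$ are omitted.

**Proof of Theorem 2.** Put $W_{k_1-1}\triangleq t_0$ and $\Delta_k\triangleq X_{W_k}-X_{W_{k-1}}$. Fix $k\ge k_1$. On the event $\{W\in A\}$, $A\in\mathcal P_k$, the points $W_k$ and $W_{k-1}$ are constant, and they lie within $2^{-k}$ and $2^{-(k-1)}$ of every point of $A$. On this event $\Delta_k$ therefore equals a fixed increment $\Delta_A$, between two points at distance at most $\sigma\triangleq3\cdot2^{-k}$.

Take either $D_A=\Delta_A$ and $m=1$, or $D_A=|\Delta_A|$ and $m=2$. Since $e^{|x|}\le e^x+e^{-x}$, in both cases

$$\mathbb E[e^{\lambda D_A}]\le m\,e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda>0.\tag{4}$$

Each $D_A$ is a function of $Y$, and $\mathbb E\sum_Ap_A(\cdot)$ is an average. So Jensen's inequality gives

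$$\lambda\,\mathbb E[D_{[W]_k}]-I_k=\mathbb E\sum_Ap_A\log\frac{q_Ae^{\lambda D_A}}{p_A}\le\log\sum_Aq_A\,\mathbb E[e^{\lambda D_A}]\le\log m+\frac{\lambda^2\sigma^2}2.$$

Optimizing over $\lambda>0$,

$$\mathbb E[D_{[W]_k}]\le\sigma\sqrt{2(I_k+\log m)}.\tag{5}$$

With $m=2$, this bounds $\sum_k\mathbb E|\Delta_k|$ by the finite right side of (b). Hence the series $\sum_k\Delta_k$, whose partial sums are $X_{W_k}-X_{t_0}$, converges a.s. and in $L^1$, and (b) holds. The series may be integrated term by term, so (5) with $m=1$ and $\mathbb E[X_{t_0}]=0$ give (a). The last assertion holds because every subsequence of a convergent sequence has the same limit. ∎

**Proof of Corollary 1.** We may assume that the series converge. Since $\sum_k\mathbb E|X_t-X_{\pi_k(t)}|\le\sum_k2^{-k}<\infty$,

$$X_{\pi_k(t)}\to X_t\quad\text{a.s., for each fixed }t.\tag{6}$$

(a) Let $\widetilde X_t\triangleq\lim_kX_{\pi_k(t)}$ where this limit exists in $\mathbb R$, and $\widetilde X_t\triangleq X_t$ elsewhere. By (6) this is a modification. Almost surely it agrees with $X$ on the countable set formed by $T_0$ and the centers, so it is separable with respect to that set. By construction $\widetilde X_W=X_W^*$ a.s., and Theorem 2 applies.

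(b) It suffices to show that $X_{W_k}\to X_W$ a.s. This is immediate in case (i), and follows from (6) in case (ii). In case (iii), (6) and Fubini's theorem give $f(\pi_k(t),y)\to f(t,y)$ for $P_W\otimes P_Y$-almost every $(t,y)$. Finite mutual information implies $P_{W,Y}\ll P_W\otimes P_Y$, so the convergence also holds $P_{W,Y}$-a.s. ∎

**Remark 2.** The constant $3\sqrt2$ can be lowered to $\frac52\sqrt2$ throughout. Put $W_{k_1-2}\triangleq t_0$ and apply (5) to the links $X_{W_k}-X_{W_{k-2}}$, $k\ge k_1$. They have $\sigma=5\cdot2^{-k}$, and their sum is $2(X_W^*-X_{t_0})$.

## 4 Additional result: one version for all partitions

The modification in Corollary 1 depends on the partitions. Since one may wish to optimize (1) over partitions, we show that this dependence can be removed. The results above do not rely on this section.

**Theorem 3.** *Every separable subgaussian process on a bounded metric space has a separable modification that satisfies (1) and (2) for every increasing sequence of $2^{-k}$-partitions, every $W$ and every $t_0$.*

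We discretize the sample space, a classical device of Doob [13], and use two standard martingale facts. For a filtration $(\mathcal F_j)$ and $\xi\in L^2$, we have $\mathbb E[\xi\mid\mathcal F_j]\to\mathbb E[\xi\mid\mathcal F_\infty]$ a.s., and $\mathbb E\sup_j\mathbb E[\xi\mid\mathcal F_j]^2\le4\,\mathbb E[\xi^2]$.

**Proof.** Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be finite $\sigma$-fields that generate $\sigma(X_{T_0})$. Define $X_t^j\triangleq\mathbb E[X_t\mid\mathcal F_j]$ by averaging over atoms, with value $0$ on null atoms. Since $\mathbb E|X_t-X_s|\le d(t,s)$, every path of $X^j$ is continuous. Since $T_0$ is dense, the same inequality shows that each $X_t$ is a.s. a function of $X_{T_0}$. Hence $X_t^j\to X_t$ a.s. for each $t$.

Let $\widehat X_t\triangleq\lim_jX_t^j$ if this limit exists in $\mathbb R$ and is also the limit of $X_{s_i}$ along some sequence $s_i\to t$ in $T_0$. Otherwise let $\widehat X_t\triangleq X_t$. This is a separable modification, defined without reference to partitions.

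Now fix partitions and $W$ for which the series converge, with $Y=X_T$. By Theorem 2 it suffices to prove $\widehat X_W=X_W^*$ a.s. Let $v_k:T\to T$ be any maps that are constant on the cells of $\mathcal P_k$ and satisfy $d(t,v_k(t))\le2\cdot2^{-k}$. For $k>k_1$ and $t\in A\in\mathcal P_k$, put

$$D_A\triangleq\sup_j\big|X^j_{v_k(t)}-X^j_{v_{k-1}(t)}\big|.$$

With $\xi=\exp\big(\frac\lambda2|X_{v_k(t)}-X_{v_{k-1}(t)}|\big)$, Jensen's inequality gives $e^{\lambda D_A/2}\le\sup_j\mathbb E[\xi\mid\mathcal F_j]$. The maximal inequality then gives (4) with $m=8$ and $\sigma=6\cdot2^{-k}$. As $D_A$ is a function of $Y$, (5) follows as before, and

$$\sum_{k>k_1}\mathbb E\sup_j\big|X^j_{v_k(W)}-X^j_{v_{k-1}(W)}\big|<\infty.$$

So, almost surely, $X^j_{v_k(W)}$ converges as $k\to\infty$, uniformly in $j$. By continuity its limit is $X_W^j$. For each $k$ we also have $X^j_{v_k(W)}\to X_{v_k(W)}$ a.s. as $j\to\infty$, because $v_k$ takes finitely many values. By uniform convergence both iterated limits exist in $\mathbb R$ and agree:

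$$\lim_jX_W^j=\lim_kX_{v_k(W)}\quad\text{a.s.}$$

By density we may take the $v_k$ with values in $T_0$, which shows that the left side is $\widehat X_W$. Taking $v_k=\pi_k$ shows that it is $X_W^*$. ∎

## 5 Conclusion

Both chained mutual information inequalities follow from one use of Jensen's inequality, and the absolute-value inequality supplies the convergence that the signed one needs. The quantity they bound is the limit of the chain. Separability alone does not identify this limit with $X_W$, but continuity does, and so does a suitable choice of separable version.

## Appendix A: The process in Example 1 is subgaussian

Exchanging $U$ and $U'$ changes the sign of the process, so it is centered and its increments are symmetric. Let $D=X_s-X_t$ with $s\ne t$. If both $s$ and $t$ are singletons, then $D=0$ a.s. Otherwise let $2^{-N}$ be the larger of their lengths. Then

$$|D|\le2M,\qquad\mathbb P[D\ne0]\le4\cdot2^{-N},\qquad d(s,t)\ge6M/\sqrt N.$$

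For $j\ge1$ we have $2^N\ge e^{N/2}\ge(N/2)^j/j!$ and $(2j)!\ge2^j(j!)^2$. Therefore

$$\frac{\mathbb E[D^{2j}]}{(2j)!}\le\frac{4\,(4M^2)^j\,j!\,(2/N)^j}{2^j(j!)^2}=\frac4{j!}\Big(\frac{4M^2}N\Big)^j\le\frac1{j!}\Big(\frac{16M^2}N\Big)^j.$$

The odd moments vanish, so summing the exponential series gives

$$\mathbb E[e^{\lambda D}]\le e^{16\lambda^2M^2/N}\le e^{\lambda^2d^2(s,t)/2}.\qquad\blacksquare$$
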